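\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Q}{\bar{Q}}
\newcommand{\QQ}{\bar{\mathcal{Q}}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality\\ for the Single Time-Series TMLE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive trial on one individual produces a single dependent trajectory, which must serve both to fit an outcome regression and to evaluate a treatment rule. Malenica, Bibaut and van der Laan showed that a targeted maximum likelihood estimator is asymptotically normal in this setting, under a Donsker condition on sequential bracketing entropy. Their proof rests on a maximal inequality for martingales that requires Bernstein-type bounds and chaining with adaptive truncation. We prove the same theorem, under the same assumptions, without that inequality. The remainder of the estimator is a martingale transform of the standardized treatment assignments. Taking conditional covariances with these assignments turns every sequential bracketing into a predictable Euclidean net of the same radius. The Azuma--Hoeffding bound and one telescoping sum then finish the argument. Every step is proved here, including the martingale central limit theorem that we need.
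\end{abstract}

\noindent{\it Keywords:} Adaptive design, Time-series, Targeted Maximum Likelihood Estimation (TMLE), Martingale transform, Bracketing entropy.

\section{Introduction}

Mobile health technology makes it possible to randomize one patient many times, and to revise the randomization as evidence accumulates. For such data, \citet{vdLM2018} proposed to estimate a time average of context-specific mean outcomes. \citet{MBvdL2021} developed the corresponding adaptive design. Their main result, Theorem 5 of that article, is the asymptotic normality of the TMLE of this average. The difficulty is that the outcome regression is fitted on the whole trajectory, so the estimation error is not a martingale.

They resolve this with Theorem A.4 of \citet{vanHandel2011}, which extends Theorem 8.13 of \citet{vandeGeer2000}. These inequalities apply to general families of martingales. In that generality a bracket controls conditional variances, but not the size of individual increments. The proofs therefore use Bernstein-type bounds and the adaptive truncation device of \citet{Ossiander1987}, which stops each chain at a random depth. The later inequality of \citet{Bibaut2021} for importance-weighted processes follows the same route.

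Other analyses of adaptive experiments concern different hypotheses or different estimators. \citet{vdLM2018} state their result under an ordinary uniform entropy condition, and refer elsewhere for equicontinuity. \citet{ZhangvdL2025} and \citet{Whitehouse2026} work with independent contexts. Fitting the regression at each time on past data only gives an exact martingale \citep{Hadad2021,Saco2026}, but changes the estimator. \citet{RST2015} control martingale processes by plain chaining, but in terms of sequential \emph{covering} numbers. As \citet{Bibaut2021} note, these are in general not comparable with sequential bracketing numbers.

Our contribution is to show that, for this estimator, one application of the Cauchy--Schwarz inequality leads from brackets to covers. Given the past, each increment of the remainder depends only on the binary treatment. It is therefore a predictable coefficient times a bounded, centered variable (Theorem \ref{thm:decomp}). The same coefficient, computed for the endpoints of the brackets, gives a cover (Lemma \ref{lem:net}). Bernstein bounds and truncation are then unnecessary, and so is symmetrization.

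The other ingredients are known, and we include their short proofs. The exponential bound is that of \citet{Hoeffding1963} and \citet{Azuma1967}. The telescoping sum is the chaining of \citet{Dudley1967}, in the predictable form of \citet{RST2015}. Lemma \ref{lem:finite} is a variant of the finite class lemma of \citet{RS2014}. Viewing the remainder as a linear process in the treatment indicators is familiar from design-based inference with fixed covariates \citep{GuoBasse2023}.

Section \ref{sec:form} sets up the problem and Section \ref{sec:tmle} describes the estimator. Section \ref{sec:theory} states the three steps of the analysis and deduces the main theorem. Section \ref{sec:concl} discusses the scope of the argument. The deferred proofs are in the appendix.

\section{Statistical Formulation of the Problem}\label{sec:form}

\subsection{Data and Statistical Model}

After a baseline record $O(0)$, we observe $O(t)=(A(t),Y(t),W(t))$ for $t=1,\dots,N$. Here $A(t)\in\{0,1\}$ is a treatment, $Y(t)\in[0,1]$ is an outcome, and $W(t)$ is a vector of covariates. Let $\bar O(t)=(O(0),\dots,O(t))$. The law of $O(t)$ given $\bar O(t-1)$ is determined by a context $C(t)$, which is a function of $\bar O(t-1)$. The randomization probabilities
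\[
g_t(a\mid C(t))=P_0\bigl(A(t)=a\mid \bar O(t-1)\bigr)
\]
are known, and are positive for both values of $a$. The regression $\Q_0(c,a)=E[Y(t)\mid C(t)=c,A(t)=a]$ is unknown and does not depend on $t$.

We write $E_{t-1}$ for integration over $O(t)$ against its conditional law, with the history $\bar O(t-1)$ held fixed. A random vector $u=(u_t)_{t=1}^N$ is \emph{predictable} if each $u_t$ is a measurable function of $\bar O(t-1)$. We put $\|u\|_N^2=N^{-1}\sum_{t=1}^N u_t^2$.

\subsection{Target Parameter}

Let $g^*(a\mid c)$ be the intervention of interest. A deterministic rule $d$ corresponds to $g^*(a\mid c)=\mathbb{I}(a=d(c))$. A rule learned from past data is covered by including its current estimate in $C(t)$. The target is $\bar\Psi(\Q_0)$, where
\[
\bar\Psi(\Q)=\frac1N\sum_{t=1}^N\sum_{a=0}^1 g^*(a\mid C(t))\,\Q(C(t),a).
\]
The canonical gradient at time $t$ is
\[
D_t(\Q)=H_t\,\bigl(Y(t)-\Q(C(t),A(t))\bigr),\qquad H_t=\frac{g^*(A(t)\mid C(t))}{g_t(A(t)\mid C(t))}.
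\]
For our purposes this formula can be taken as a definition.

\section{Targeted Maximum Likelihood Estimator}\label{sec:tmle}

Let $\QQ$ be the outcome model, a class of measurable functions of $(c,a)$ with values in $[0,1]$. Targeting \citep{vdLRubin2006} updates an initial fit of $\Q_0$ by a logistic regression on $H_t$. The updated fit $\Q_N^*\in\QQ$ satisfies
\begin{equation}\label{eq:score}
\frac1N\sum_{t=1}^N D_t(\Q_N^*)=o_P(N^{-1/2}),
\end{equation}
and the TMLE is $\bar\Psi(\Q_N^*)$. We use nothing else about its construction. In particular, $\Q_N^*$ may depend on all $N$ observations.

\section{Asymptotic normality of the TMLE}\label{sec:theory}

\subsection{Decomposition of the estimation error}

Fix $\Q_1\in\QQ$. It will be the limit of $\Q_N^*$, and need not equal $\Q_0$. The outcome cancels from the difference of two gradients:
\begin{equation}\label{eq:xi}
\xi_t(\Q):=D_t(\Q)-D_t(\Q_1)=H_t\,(\Q_1-\Q)(C(t),A(t)).
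\end{equation}
With $p_t=g_t(1\mid C(t))$, define
\[
e_t=\frac{A(t)-p_t}{\sqrt{p_t(1-p_t)}},\qquad
v_t(\Q)=E_{t-1}\bigl[e_t\,\xi_t(\Q)\bigr],\qquad
Z(u)=\frac1{\sqrt N}\sum_{t=1}^N e_tu_t .
\]
Then $E_{t-1}e_t=0$ and $E_{t-1}e_t^2=1$, and $v(\Q)$ is predictable for each fixed $\Q$. On every sample path, $Z$ is a linear form on $\mathbb{R}^N$.

\begin{theorem}[Decomposition]\label{thm:decomp}
On every sample path, and for every $\Q\in\QQ$,
\begin{equation}\label{eq:decomp}
\bar\Psi(\Q)-\bar\Psi(\Q_0)+\frac1N\sum_{t=1}^N D_t(\Q)=M_{1,N}+M_{2,N}(\Q),
\end{equation}
where
\[
M_{1,N}=\frac1N\sum_{t=1}^N\bigl(D_t(\Q_1)-E_{t-1}D_t(\Q_1)\bigr),\qquad
M_{2,N}(\Q)=\frac{Z(v(\Q))}{\sqrt N}.
\]
\end{theorem}

The proof is in subsection \ref{app:decomp}. Since the identity is pathwise, it can be evaluated at $\Q=\Q_N^*$.

\subsection{Analysis of the first term}

\begin{assumption}[Strong positivity]\label{as:pos}
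For some $\delta>0$ and all $t$, $g_t(A(t)\mid C(t))\ge\delta$ almost surely.
\end{assumption}

Both treatments have positive conditional probability, so this means that $\delta\le p_t\le1-\delta$. Hence
\[
0\le H_t\le\delta^{-1},\qquad |D_t(\Q)|\le\delta^{-1},\qquad |e_t|\le\delta^{-1/2}.
\]
These bounds hold outside one null set that does not depend on $\Q$, and we ignore it from now on.

\begin{assumption}[Stabilization of the conditional variances]\label{as:var}
For some constant $\sigma_0^2\in(0,\infty)$,
\[
\sigma_N^2:=\frac1N\sum_{t=1}^N\Var\bigl(D_t(\Q_1)\mid C(t)\bigr)\xrightarrow{d}\sigma_0^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:clt}
Under assumptions \ref{as:pos} and \ref{as:var}, $\sqrt N M_{1,N}\xrightarrow{d}\mathcal N(0,\sigma_0^2)$.
\end{theorem}

\begin{proof}
This is the bounded case of the martingale central limit theorem \citep{Brown1971}, and we give the classical argument. The variables $X_t=D_t(\Q_1)-E_{t-1}D_t(\Q_1)$ and $s_t=E_{t-1}X_t^2$ are uniformly bounded. Fix $\theta\in\mathbb R$, and for $0\le n\le N$ let
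\[
L_n=\prod_{t=1}^n\exp\Bigl(\frac{i\theta X_t}{\sqrt N}+\frac{\theta^2s_t}{2N}\Bigr).
\]
By Taylor's formula, the $t$-th factor has conditional mean $1+O(N^{-3/2})$. Also $|L_n|=O(1)$. Both constants depend only on $\theta$ and $\delta$. Summing $E[L_n-L_{n-1}]=O(N^{-3/2})$ over $n$ gives
\[
E\Bigl[\exp\bigl(i\theta\sqrt NM_{1,N}\bigr)\exp\bigl(\theta^2\sigma_N^2/2\bigr)\Bigr]=EL_N\to1 .
\]
The variable $\sigma_N^2$ is uniformly bounded and tends to $\sigma_0^2$ in probability. Replacing it by $\sigma_0^2$ therefore changes the left side by $o(1)$. Thus $E\exp(i\theta\sqrt NM_{1,N})\to\exp(-\theta^2\sigma_0^2/2)$.
\end{proof}

\subsection{Negligibility of the second term}

Let $\mathcal N_{[\,]}(\epsilon,\Xi_N)$ be the sequential bracketing number of the process $\Xi_N=\{(\xi_t(\Q))_{t=1}^N:\Q\in\QQ\}$. We recall its definition in subsection \ref{app:process}. Put
\[
J_N(r)=\int_0^r\sqrt{\log\bigl(1+\mathcal N_{[\,]}(\epsilon,\Xi_N)\bigr)}\,d\epsilon .
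\]

\begin{assumption}[Sequential Donsker condition]\label{as:donsker}
$\lim_{r\downarrow0}\limsup_{N\to\infty}J_N(r)=0$.
\end{assumption}

\citet{MBvdL2021} ask that $J_N(r)$ be bounded by a function of $r$ alone that vanishes as $r\downarrow0$. That implies assumption \ref{as:donsker}.

\begin{assumption}[$L_2$ convergence of the outcome fit]\label{as:conv}
$\|\Q_N^*-\Q_1\|_{2,g^*,h_N}=o_P(1)$, where $h_N$ is the empirical measure of the contexts, so that
\[
\|f\|_{2,g^*,h_N}^2=\frac1N\sum_{t=1}^N\sum_{a=0}^1g^*(a\mid C(t))\,f(C(t),a)^2 .
\]
\end{assumption}

\begin{theorem}[Negligibility of the remainder]\label{thm:rem}
Under assumptions \ref{as:pos}, \ref{as:donsker} and \ref{as:conv}, $M_{2,N}(\Q_N^*)=o_P(N^{-1/2})$.
\end{theorem}

The proof is in subsection \ref{app:rem}.

\subsection{Asymptotic normality theorem}

We now obtain Theorem 5 of \citet{MBvdL2021}. Our assumptions \ref{as:pos}--\ref{as:conv} correspond, in order, to their assumptions 3--6.

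\begin{theorem}[Asymptotic normality of the TMLE]\label{thm:main}
Under assumptions \ref{as:pos}--\ref{as:conv},
\[
\sqrt N\bigl(\bar\Psi(\Q_N^*)-\bar\Psi(\Q_0)\bigr)\xrightarrow{d}\mathcal N(0,\sigma_0^2).
\]
\end{theorem}

\begin{proof}
Take $\Q=\Q_N^*$ in \eqref{eq:decomp}. By \eqref{eq:score} and Theorem \ref{thm:rem}, the left side above is $\sqrt NM_{1,N}+o_P(1)$. Theorem \ref{thm:clt} gives the limit.
\end{proof}

\section{Conclusions}\label{sec:concl}

Brackets control conditional variances, whereas the Azuma--Hoeffding bound needs conditional ranges. For a function of a binary treatment with probabilities at least $\delta$, the range and the standard deviation agree up to a factor that depends only on $\delta$. The remainder of the context-specific TMLE is built from such functions. This is why the truncation needed for general martingales can be dropped.

Bracketing enters the proof only through the conclusion of Lemma \ref{lem:net}. Theorem \ref{thm:main} therefore remains true if $\mathcal N_{[\,]}(\epsilon,\Xi_N)$ is replaced by the smallest size of a predictable net with the property in that lemma. This number is never larger, and is a sequential covering number in the spirit of \citet{RST2015}.

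We have not reproved the general inequalities of van de Geer and van Handel. Our reduction uses the cancellation of $Y(t)$ in \eqref{eq:xi}, and does not apply to arbitrary martingale processes.

\section{Appendix}

\subsection{Analysis of the martingale process term}\label{app:process}

The following is Definition 2 of \citet{MBvdL2021}, applied to $\Xi_N$. The constant $b$ is fixed, and its value plays no role.

\begin{definition}[Sequential bracketing number]\label{def:br}
An $\epsilon$-bracketing of $\Xi_N$ is a finite family $(\Lambda_t^j,\Upsilon_t^j)_{t=1}^N$, $j=1,\dots,m$, with the following properties.
\begin{enumerate}
\item $\Lambda_t^j$ and $\Upsilon_t^j$ are measurable functions of $\bar O(t)$.
\item Each $\Q\in\QQ$ has an index $j$ with $\Lambda_t^j\le\xi_t(\Q)\le\Upsilon_t^j$ for all $t$.
\item Almost surely, $|\Upsilon_t^j-\Lambda_t^j|\le b$ for all $j$ and $t$.
\item Almost surely, $N^{-1}\sum_{t=1}^NE_{t-1}[(\Upsilon_t^j-\Lambda_t^j)^2]\le\epsilon^2$ for all $j$.
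\end{enumerate}
The least possible $m$ is $\mathcal N_{[\,]}(\epsilon,\Xi_N)$.
\end{definition}

As usual, the inequalities in item 2 are between functions of the history, and $j$ depends on $\Q$ but not on the data. Subsection \ref{app:example} shows that the theorem requires this reading.

\begin{lemma}[Brackets give predictable nets]\label{lem:net}
Suppose that assumption \ref{as:pos} holds and that $\mathcal N_{[\,]}(\epsilon,\Xi_N)=m<\infty$. Then there is a set $V$ of at most $m$ predictable vectors such that, almost surely,
\[
\min_{u\in V}\|v(\Q)-u\|_N\le\epsilon\quad\text{for all }\Q\in\QQ .
\]
\end{lemma}

\begin{proof}
Take a minimal $\epsilon$-bracketing. Each bracket contains some $\xi(\Q)$, so its endpoints are almost surely bounded. Let $V$ consist of the vectors $u^j$ with $u_t^j=E_{t-1}[e_t\Lambda_t^j]$. If $j$ is the index of $\Q$, then the Cauchy--Schwarz inequality and $E_{t-1}e_t^2=1$ give
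\[
\bigl(v_t(\Q)-u_t^j\bigr)^2=\Bigl(E_{t-1}\bigl[e_t(\xi_t(\Q)-\Lambda_t^j)\bigr]\Bigr)^2\le E_{t-1}\bigl[(\Upsilon_t^j-\Lambda_t^j)^2\bigr].
\]
Average over $t$ and use item 4. The exceptional null set depends only on the finitely many brackets.
\end{proof}

\begin{lemma}[Finite sets]\label{lem:finite}
Suppose that assumption \ref{as:pos} holds. Let $U$ be a set of at most $m$ predictable vectors, and let $\rho>0$. Define
\[
T=\max\{|Z(u)|:u\in U,\ \|u\|_N\le\rho\},
\]
with $\max\emptyset=0$. Then $ET\le\rho\sqrt{2\delta^{-1}\log(1+2m)}$.
\end{lemma}

\begin{proof}
Since $E_{t-1}e_t=0$ and $|e_t|\le\delta^{-1/2}$, convexity of the exponential gives, for all real $s$,
\[
E_{t-1}\exp(se_t)\le\cosh(s/\sqrt\delta)\le\exp\bigl(s^2/(2\delta)\bigr).
\]
Fix $\lambda>0$ and a predictable $u$. Taking $s=\lambda u_t/\sqrt N$ successively for $t=N,\dots,1$ shows that
\[
G(u):=\exp\bigl(\lambda Z(u)-\lambda^2\|u\|_N^2/(2\delta)\bigr)
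\]
has mean at most one. On every sample path,
\[
\exp\bigl(\lambda T-\lambda^2\rho^2/(2\delta)\bigr)\le1+\sum_{u\in U}\bigl(G(u)+G(-u)\bigr).
\]
Jensen's inequality now yields $\lambda ET-\lambda^2\rho^2/(2\delta)\le\log(1+2m)$. Choose $\lambda=\rho^{-1}\sqrt{2\delta\log(1+2m)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decomp}}\label{app:decomp}

\begin{proof}
Integrating first over $Y(t)$ and then over $A(t)$ gives
\[
E_{t-1}D_t(\Q)=\sum_{a=0}^1g^*(a\mid C(t))\,(\Q_0-\Q)(C(t),a).
\]
The left side of \eqref{eq:decomp} is therefore
\[
\frac1N\sum_{t=1}^N\bigl(D_t(\Q)-E_{t-1}D_t(\Q)\bigr)=M_{1,N}+\frac1N\sum_{t=1}^N\bigl(\xi_t(\Q)-E_{t-1}\xi_t(\Q)\bigr).
\]
Given the history, \eqref{eq:xi} is a function of the binary variable $A(t)$, and so is an affine function of $e_t$. Since $E_{t-1}e_t=0$ and $E_{t-1}e_t^2=1$, its intercept is $E_{t-1}\xi_t(\Q)$ and its slope is $v_t(\Q)$. Hence $\xi_t(\Q)-E_{t-1}\xi_t(\Q)=e_tv_t(\Q)$.
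\end{proof}

\subsection{Proof of Theorem \ref{thm:rem}}\label{app:rem}

\begin{proof}
Write $\hat v=v(\Q_N^*)$. For every $\Q\in\QQ$, the Cauchy--Schwarz inequality and $H_t^2\le H_t/\delta$ give
\[
\|v(\Q)\|_N^2\le\frac1N\sum_{t=1}^NE_{t-1}\bigl[\xi_t(\Q)^2\bigr]\le\delta^{-1}\|\Q-\Q_1\|_{2,g^*,h_N}^2 .
\]
So $\|\hat v\|_N=o_P(1)$ by assumption \ref{as:conv}.

Fix $N$ and $r>0$ with $J_N(r)<\infty$. Let $r_k=2^{-k}r$ and $m_k=\mathcal N_{[\,]}(r_k,\Xi_N)$. The numbers $m_k$ are finite and non-decreasing. Let $V_0=\{0\}$, and for $k\ge1$ let $V_k$ be the net of radius $r_k$ from Lemma \ref{lem:net}. For $k\ge1$, define
\[
T_k=\max\bigl\{|Z(u-u')|:u\in V_k,\ u'\in V_{k-1},\ \|u-u'\|_N\le3r_k\bigr\}.
\]

On almost every sample path with $\|\hat v\|_N\le r$, we can pick $u^k\in V_k$ with $\|\hat v-u^k\|_N\le r_k$ for all $k\ge0$. Then $u^0=0$, $u^k\to\hat v$ in $\mathbb R^N$, and $\|u^k-u^{k-1}\|_N\le3r_k$. As $Z$ is linear,
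\[
|Z(\hat v)|=\Bigl|\sum_{k\ge1}Z(u^k-u^{k-1})\Bigr|\le\sum_{k\ge1}T_k .
\]
This step is pathwise, so it does not require $\hat v$ to be predictable.

The maximum $T_k$ involves at most $m_k^2$ predictable vectors, and $1+2m_k^2\le(1+m_k)^3$. Lemma \ref{lem:finite} thus gives
\[
\sum_{k\ge1}ET_k\le3\sqrt{6/\delta}\,\sum_{k\ge1}r_k\sqrt{\log(1+m_k)}\le\frac{15\,J_N(r)}{\sqrt\delta}.
\]
The last step uses that $\mathcal N_{[\,]}(\epsilon,\Xi_N)\ge m_k$ on the interval $(r_{k+1},r_k]$, which has length $r_k/2$. By Markov's inequality, for every $x>0$,
\[
P_0\bigl(|Z(\hat v)|>x\bigr)\le P_0\bigl(\|\hat v\|_N>r\bigr)+\frac{15\,J_N(r)}{x\sqrt\delta}.
\]
Let $N\to\infty$ and then $r\downarrow0$. By assumption \ref{as:donsker}, $\sqrt NM_{2,N}(\Q_N^*)=Z(\hat v)=o_P(1)$.
\end{proof}

\subsection{A remark on the definition of brackets}\label{app:example}

This subsection is not needed for the proof. It shows that Theorem \ref{thm:main} would be false if the bracket containing $\xi(\Q)$ could be chosen after seeing the data.

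Let the $A(t)$ be fair coins and the $Y(t)$ be uniform on $\{1/3,2/3\}$, all independent. Let $g^*$ always treat, and let $\Q_1=\Q_0=1/2$. Take $C(t)$ to be the integer with binary digits $1A(1)\cdots A(t-1)$. For a binary sequence $\alpha$, put $f_\alpha(c)=1-\alpha_t$ if $c$ has digits $1\alpha_1\cdots\alpha_{t-1}$ for some $t$, and $f_\alpha(c)=0$ otherwise. Let $\QQ$ consist of the functions $\beta+\gamma f_\alpha$ with $\beta\in[1/3,2/3]$ and $\gamma\in[0,1/4]$.

If $\tau\le\infty$ is the first time at which $\alpha_t\ne A(t)$, then
\[
\xi_t(\beta+\gamma f_\alpha)=2A(t)\bigl(1/2-\beta-\gamma\,\mathbb I(t=\tau)\bigr).
\]
Discretize $\beta$ and $\gamma$ at scale $\epsilon$, and group the values $\tau\le N$ into blocks of length $\max(1,\lfloor\epsilon^2N\rfloor)$. This gives $O(\epsilon^{-4})$ brackets of size $O(\epsilon)$, uniformly in $N$. The index of the bracket, however, depends on the data through $\tau$.

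Now define $\Q_N^*$ by taking $\alpha_t=A(t)$ for $t\le N$ and $\alpha_t=0$ afterwards, $\gamma=N^{-1/4}/4$, and $\beta$ equal to the mean outcome at the treated times ($1/2$ if there are none). Then $f_\alpha(C(t))=1-A(t)$ for $t\le N$, so the left side of \eqref{eq:score} is zero. Assumptions \ref{as:pos}, \ref{as:var} and \ref{as:conv} hold. Nevertheless,
\[
\bar\Psi(\Q_N^*)-\bar\Psi(\Q_0)=N^{-1/4}\bigl(1/8+o_P(1)\bigr).
\]

\end{document}
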